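# Risk-Averse Bayesian Games with Forward-Looking Learners: A Spectral Criterion for Convergence to the Oracle Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** When myopic players learn an unknown type distribution from publicly observed types, their play approaches the oracle Bayesian Nash equilibrium (BNE), the equilibrium under the true distribution. We determine when the same holds for players who look ahead. The players have a small positive entropic risk aversion, types come from an exponential family, and the repeated game has a unique equilibrium for every finite length. The answer depends on a matrix, computed from the one-shot risk-neutral game, that records how each player's expected loss responds to each player's belief. If its eigenvalues are always real and distinct, play after $t$ observations is within $O(t^{-1/2})$ of the oracle BNE for every discount factor below one, uniformly in the length of the game. If it is nondegenerate and has a nonreal eigenvalue at the true parameter, convergence fails for every discount factor close enough to one and a generic smooth common prior. Almost surely, play in arbitrarily long games then departs from the oracle BNE by a fixed amount after arbitrarily many observations. Both cases occur in linear price competition.

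## 1 Introduction

Harsanyi's (1967) model of incomplete information treats the distribution of types as commonly known. The usual defence is that this distribution can be learned when an interaction recurs (Jackson and Kalai, 1997). Tao and Xu (2026) make the defence quantitative. Their players are risk averse, hold heterogeneous priors on a parameter of the distribution, and see the type profile after each round. Under a dominance condition, play approaches the oracle BNE, at the rate $t^{-1/2}$ in regular models. These players are myopic. The first question Tao and Xu leave open is what happens when players discount the future instead of ignoring it.

One expects nothing to change. Actions do not affect what is learned, so there is no experimentation. Types are drawn afresh, so there is no reputation. If the parameter were known, backward induction would give the oracle BNE in every round. Posteriors merge (Blackwell and Dubins, 1962), and a single forward-looking risk-averse learner does converge to her oracle policy (Ma et al., 2024).

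This expectation can fail. The rivals' current types carry news about the parameter, and hence about future losses. A risk-averse player adjusts her current action to hedge this news, a motive familiar from asset pricing (Collin-Dufresne et al., 2016). In a game, her hedge changes her rivals' values, which changes their hedges one round earlier, and so on. We show that one matrix decides whether this loop dies out or grows.

Let $v_i(\zeta_1,\dots,\zeta_n)$ be player $i$'s subjective expected loss in the one-shot risk-neutral game where each player $j$ is sure that the parameter is $\zeta_j$. For a direction $\xi$, define the *belief-sensitivity matrix*

$$H_\zeta(\xi)_{ij}=\xi\cdot\nabla_{\zeta_j}v_i(\zeta,\dots,\zeta).\tag{1.1}$$

Write $f^{t,T}$ for equilibrium play after $t$ observations in the game of length $T$, and $f^*$ for the oracle BNE. We make three contributions, each valid for all sufficiently small positive risk aversion.

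**(a) Convergence with real eigenvalues.** If every $H_\zeta(\xi)$ has distinct real eigenvalues, then $\sup_{T>t}\|f^{t,T}-f^*\|_\infty=O(t^{-1/2})$ in probability. This holds for every discount factor $\delta<1$ and for heterogeneous priors. The bound passes to an equilibrium of the infinite-horizon game (Theorem 5.1).

**(b) Failure with nonreal eigenvalues.** Suppose that at the true parameter some $H_\zeta(\xi)$ has a nonreal eigenvalue and is nondegenerate. Then there is $\epsilon_0>0$ such that, for every fixed $\delta<1$ near one and a generic smooth common prior,

$$\limsup_{T\to\infty}\ \max_{T/2\le t<T}\|f^{t,T}-f^*\|_\infty\ge\epsilon_0\quad\text{almost surely}$$

(Theorem 6.1). For two players, (a) and (b) give a necessary and sufficient condition outside a boundary case (Corollary 6.1).

**(c) Price competition.** In the linear duopoly of Tao and Xu, learning a common mean cost falls under (a). Learning both firms' means and variances falls under (b), however weak the substitution between the products (Proposition 7.1).

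The merging argument of Kalai and Lehrer (1993) yields approximate equilibria of a repeated game, and does not place play near an exact one. The work closest to our mechanism is Bressan and Shen (2004); see also Bressan (2011). They showed that the Hamilton–Jacobi system of a differential game is ill posed when its characteristic speeds are nonreal, and we owe this idea to them. Our game has no controlled state and no terminal payoff, and both discounting and sampling noise damp perturbations. The instability must enter through the prior, which the data smooth to an exponentially small size, and must then be followed for a number of rounds proportional to $T$. For this we adapt the oscillatory solutions of Lax (1957) and the nonlinear instability expansions of Grenier (2000) and Métivier (2005). Part (a) uses the frozen-coefficient stability analysis of difference schemes; compare Strang (1964).

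Sections 2 and 3 set up the model, and Section 4 establishes uniqueness. Sections 5 and 6 prove the two halves of the criterion. Section 7 treats price competition and Section 8 concludes.

## 2 Preliminaries

### 2.1 The Bayesian game

Player $i\in\{1,\dots,n\}$ has a type $\theta_i\in\Theta_i$, an action $a_i\in\mathcal A_i$ and a loss $c_i(a,\theta)$. A strategy profile $f$ consists of measurable maps $f_i:\Theta_i\to\mathcal A_i$. Type profiles have a density in the family

$$p(\theta;\zeta)=p_0(\theta)\exp\big(\zeta\cdot s(\theta)-\psi(\zeta)\big),\qquad \zeta\in\mathcal Z\subset\mathbb R^k,$$

with expectation $\mathbb E_\zeta$. Players use the entropic risk measure $\rho_P(X)=\gamma^{-1}\log\mathbb E_Pe^{\gamma X}$, read as the expectation when $\gamma=0$. Unequal coefficients of risk aversion can be absorbed by rescaling the losses. The following assumption is in force throughout.

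**Assumption 2.1.**

(a) The sets $\Theta_i$, $\mathcal A_i$ and $\mathcal Z$ are compact and convex, with nonempty interiors in Euclidean spaces. The function $p_0$ is continuous and positive, $s$ is real analytic near $\Theta$, and $1,s_1,\dots,s_k$ are linearly independent.

(b) Each $c_i$ extends to a jointly continuous function that is holomorphic in $a$ on a complex neighbourhood of $\mathcal A$.

(c) Each $c_i$ is $M_i$-strongly convex in $a_i$, and $\|\nabla^2_{a_ia_j}c_i\|\le M_i\Gamma_{ij}$ for $j\ne i$. The matrix $\Gamma$ has zero diagonal and spectral radius below one.

(d) For each commonly known $\zeta\in\mathcal Z$, the risk-neutral BNE takes values in the interior of $\mathcal A$.

Condition (c) is the risk-neutral form of the dominance condition of Tao and Xu (2026). Condition (a) covers truncated Gaussian families and makes $\psi$ strongly convex on $\mathcal Z$.

Condition (a) also implies that *the sum of $k$ independent copies of $s(\theta)$ has a Lebesgue density*. Indeed, the directional derivatives of $s$ span $\mathbb R^k$. Hence $(\theta^1,\dots,\theta^k)\mapsto\sum_j s(\theta^j)$ is a submersion at some point and, by analyticity, almost everywhere.

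### 2.2 Two classes of matrices

**Definition 2.1.** Consider a real $n\times n$ matrix with $n$ distinct eigenvalues. It is *hyperbolic* if they are all real. It is *rotational* if they are not all real, exactly one has the largest imaginary part, and $\mathbf 1=(1,\dots,1)$ has a nonzero component along its eigenvector.

Both classes are open and their union is dense. A real $2\times2$ matrix is rotational exactly when its eigenvalues are nonreal.

### 2.3 Notation

Let $\bar s=\max_{l,\theta}|s_l(\theta)|$, and let $\mathbb D_r\subset\mathbb C^k$ be the polydisc of radius $r$ about zero. For a function $y$ of $S$, we write $y(S+s)$ for the function $\theta\mapsto y(S+s(\theta))$, and $\Delta y(S)=y(S+s)-y(S)$. Functions of $\theta$ carry the supremum norm. For a linear map $A:C(\Theta)^n\to\mathbb C^n$ and a scalar function $g$, $A[g]$ is the matrix $v\mapsto A(gv)$. The positive constants $c$ and $C$ may change from line to line.

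## 3 Repeated Bayesian games with forward-looking learners

**Model specification 3.1.**

(a) **Repetition.** There are $T$ rounds, numbered $t=0,\dots,T-1$. Type profiles are i.i.d. with density $p(\cdot;\zeta^*)$. Each player acts knowing her own current type. The profile becomes public at the end of the round.

(b) **Learning.** Player $i$ has a commonly known prior density $m_i$ on $\mathcal Z$, bounded above and away from zero. Let $S_t$ be the sum of $s$ over the first $t$ profiles. When $S_t=S$, her predictive density is

$$q_i^t(\theta)=p_0(\theta)\frac{Z_i^{t+1}(S+s(\theta))}{Z_i^t(S)},\qquad Z_i^t(S)=\int_{\mathcal Z}e^{\zeta\cdot S-t\psi(\zeta)}m_i(\zeta)\,d\zeta.\tag{3.1}$$

(c) **Objective.** Each player evaluates the risk of her current loss plus $\delta\in[0,1)$ times her continuation value, as in Hansen and Sargent (1995).

**Definition 3.1.** A *forward-looking equilibrium* assigns a profile $f^{t,T}$ and a value $V^t\in\mathbb R^n$ to each public history of length $t$. It satisfies $V^T=0$ and, for all $i$ and $\theta_i$,

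$$f_i^{t,T}(\theta_i)\in\arg\min_{a_i\in\mathcal A_i}\ \rho_{q_i^t(\cdot\mid\theta_i)}\Big(c_i\big(a_i,f_{-i}^{t,T}(\theta_{-i}),\theta\big)+\delta V_i^{t+1}\Big),$$

$$V_i^t=\rho_{q_i^t}\Big(c_i\big(f^{t,T}(\theta),\theta\big)+\delta V_i^{t+1}\Big).$$

Here $V^{t+1}$ is evaluated at the history extended by the current round.

For $\delta=0$ this is the equilibrium based on Bayesian predictive distributions (BNE-BPD) of Tao and Xu, with entropic risk. If $\zeta^*$ is known, continuation values are constants. The only equilibrium then repeats the one-shot risk-averse BNE $f^*$, which we call the *oracle BNE*.

## 4 Existence, uniqueness and linearization

For $W\in C(\Theta)^n$, consider the one-shot game in which player $i$ has the belief proportional to $e^{W_i}p(\cdot;\zeta)$ and minimizes her interim entropic risk. Denote its equilibrium by $F_\zeta(W)$, and put

$$\Phi_{\zeta,i}(W)=\log\mathbb E_\zeta\exp\big(\gamma c_i(F_\zeta(W)(\theta),\theta)+W_i(\theta)\big).$$

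**Lemma 4.1.** *The following hold for all sufficiently small $\gamma\ge0$.*

*(i) The equilibrium exists, is unique and is continuous. Both $F$ and $\Phi$ are Lipschitz in $(\zeta,W)$. For constant vectors $v$,*

$$F_\zeta(W+v)=F_\zeta(W),\qquad\Phi_\zeta(W+v)=\Phi_\zeta(W)+v.\tag{4.1}$$

*(ii) Both maps extend holomorphically to a complex ball about $W=0$, with radius and bounds independent of $(\zeta,\gamma)$. The derivative has the form*

$$A_\zeta:=D\Phi_\zeta(0)=\mathbb E_\zeta+\gamma B_{\zeta,\gamma},$$

*where $B_{\zeta,\gamma}$ is Lipschitz in $(\zeta,\gamma)$, $B_{\zeta,\gamma}[1]=0$, and $B_{\zeta,0}[\xi\cdot s]=H_\zeta(\xi)$.*

*(iii) $A_\zeta$ is integration against a bounded matrix-valued density.*

*(iv) Let $g$ be real valued and $v\in\mathbb C^n$. If $DF_\zeta(0)(gv)=0$, then $v$ lies in the span of eigenvectors of $A_\zeta[g]$ with real eigenvalues.*

**Proof.** *Part (i).* We follow the contraction argument of Tao and Xu. The interim objective is $M_i$-strongly convex. Its gradient is the mean of $\nabla_{a_i}c_i$ under the conditional law proportional to $p_0\exp(\gamma c_i+W_i+\zeta\cdot s)$. The derivative of a mean with respect to the exponent is a covariance. So changing the exponent by at most $x$ changes this mean by at most $Cx$. Best responses therefore differ by at most

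$$\sum_{j\ne i}(\Gamma_{ij}+C\gamma)\|f_j-f_j'\|_\infty+C\big(\|W-W'\|+|\zeta-\zeta'|\big).$$

For small $\gamma$ this gives a contraction in a weighted supremum norm, and the Lipschitz bounds follow. Best responses are continuous in $\theta_i$ by the maximum theorem. Identity (4.1) is immediate.

*Part (ii).* Interior equilibria are characterized by

$$\mathbb E_\zeta[e^{\gamma c_i+W_i}\nabla_{a_i}c_i\mid\theta_i]=0.$$

The left side is holomorphic in $(f,W,\zeta,\gamma)$. At $W=0$ and $\gamma=0$, its derivative $\mathcal J$ in $f$ is invertible by Assumption 2.1(c) and a Neumann series. The implicit function theorem and compactness of $\mathcal Z$ give the extension.

At $\gamma=0$ we have $\Phi_{\zeta,i}(W)=\log\mathbb E_\zeta e^{W_i}$, and $\partial_\gamma\Phi_{\zeta,i}(W)$ is player $i$'s subjective expected loss. The choice $W_j=x_j\,\xi\cdot s$ gives player $j$ the belief $\zeta+x_j\xi$. This shows that (1.1) is well defined and, with (4.1), proves the claims about $B$.

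*Part (iii).* Let $Q_i$ be the law proportional to $e^{\gamma c_i}p(\cdot;\zeta)$ at equilibrium. Then

$$DF_\zeta(0)w=-\mathcal J^{-1}\big(\mathbb E_\zeta[e^{\gamma c_i}w_i\nabla_{a_i}c_i\mid\theta_i]\big)_i,\qquad (A_\zeta w)_i=\mathbb E_{Q_i}\big[w_i+\gamma\nabla_ac_i\cdot DF_\zeta(0)w\big].\tag{4.2}$$

Write $\mathcal J=\mathcal D+\mathcal K$, where $\mathcal D$ multiplies by uniformly positive definite matrices and $\mathcal K$ has a bounded kernel. The identity $\mathcal J^{-1}=\mathcal D^{-1}-\mathcal J^{-1}\mathcal K\mathcal D^{-1}$ shows that $\mathcal J^{-1}$ is bounded in the $L^1$ norm. Hence so is $A_\zeta$.

*Part (iv).* By (4.2), the kernel of $v\mapsto DF_\zeta(0)(gv)$ is spanned by coordinate vectors $\mathbf e_i$. Each of them satisfies $A_\zeta[g]\mathbf e_i=(\mathbb E_{Q_i}g)\mathbf e_i$. ∎

**Proposition 4.1.** *For small $\gamma>0$ and all $\delta$, $T$ and priors, there is exactly one forward-looking equilibrium, whether or not past actions are observed. It depends on the history only through $(t,S_t)$. For any $\zeta\in\mathcal Z$,*

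$$f^{t,T}=F_\zeta(W),\qquad\gamma V^t(S)=\Phi_\zeta(W),\qquad W_i=\gamma\delta V_i^{t+1}(S+s)+\log\frac{q_i^t}{p(\cdot;\zeta)}.\tag{4.3}$$

*For fixed $T$, the equilibrium is Lipschitz in $(\log m_i)_i$ in the supremum norm, uniformly over histories.*

**Proof.** If $V^{t+1}$ is a continuous function of $S_{t+1}$, round $t$ is the game of Lemma 4.1 with this $W$. Apply backward induction. ∎

The next lemma describes how one step of backward induction acts on an oscillation of the continuation value. Put

$$\sigma=\xi\cdot(s-\mathbb E_\zeta s),\qquad M=A_\zeta[\sigma]=\gamma\big(H_\zeta(\xi)+O(\gamma)\big).$$

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\mathrm iM$, numbered so that $\nu:=\operatorname{Re}\lambda_1=\max_j|\operatorname{Re}\lambda_j|$.

**Lemma 4.2.** *Let $(\zeta,\xi)$ range over a compact set on which $H_\zeta(\xi)$ has distinct eigenvalues. Use Euclidean coordinates in a basis of unit eigenvectors of $M$. There is $c>0$ such that, for small $\gamma>0$ and all real $x$,*

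$$\big\|A_\zeta[e^{\mathrm ix\sigma}]\big\|\le\exp\big((\nu|x|-cx^2)_+\big),\qquad\operatorname{Re}A_\zeta[(\mathrm i\sigma-\lambda_1)^2]_{11}\le-c.$$

**Proof.** The eigenbases are uniformly well conditioned, and $\lambda_j=O(\gamma)$. With $\varsigma^2=\mathbb E_\zeta\sigma^2$,

$$A_\zeta[e^{\mathrm ix\sigma}]=\operatorname{diag}\big(1+x\lambda_j-\varsigma^2x^2/2\big)+O(\gamma x^2+|x|^3).$$

For a small fixed $x_0$ and small $\gamma$, the norm is thus at most $1+\nu|x|-\varsigma^2x^2/4$ on $|x|\le x_0$.

For $|x|\ge x_0$, the density property in Section 2.1 and the Riemann–Lebesgue lemma bound $|\mathbb E_\zeta e^{\mathrm ix\sigma}|$ away from one. The bound is uniform by compactness. The norm exceeds this quantity by at most $C\gamma$, so it is at most one.

Finally, $A_\zeta[(\mathrm i\sigma-\lambda_1)^2]=-\varsigma^2I+O(\gamma)$. ∎

## 5 Non-asymptotic convergence in the hyperbolic case

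Define $\mathcal T_\zeta y(S)=A_\zeta\,y(S+s)$ on bounded measurable functions $y:\mathbb R^k\to\mathbb C^n$.

**Lemma 5.1.** *Suppose that $H_\zeta(\xi)$ is hyperbolic for all $\zeta\in\mathcal Z$ and $\xi\ne0$, and that $\gamma>0$ is small. For every $\delta<1$ there is $n_0$ such that $\|(\delta\mathcal T_\zeta)^{n_0}\|\le1/4$ for all $\zeta$.*

**Proof.** For small $\gamma$, the matrix $M$ is hyperbolic for all $\zeta$ and all unit $\xi$. Hence $\nu=0$. By Lemma 4.2, the Fourier transform of the kernel of $\mathcal T_\zeta$ has spectral radius at most one at every frequency.

By Lemma 4.1(iii) and the density property, $\mathcal T_\zeta^k$ is convolution with a matrix of $L^1$ functions. Wiener's lemma states that a nonzero multiple of the identity plus an $L^1$ convolution is invertible in the same class if its Fourier transform never vanishes (Rudin, 1962). Apply it to the convolution determinant of $z-\mathcal T_\zeta^k$ for $|z|>1$. It follows that $\mathcal T_\zeta$ has spectral radius at most one.

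Each $\zeta$ therefore has an exponent that works in a neighbourhood of $\zeta$. Take a common multiple of these exponents over a finite cover. ∎

**Theorem 5.1.** *Suppose that $H_\zeta(\xi)$ is hyperbolic for all $\zeta\in\mathcal Z$ and $\xi\ne0$. There is $\gamma_0>0$ such that the following hold for every $\gamma\in(0,\gamma_0]$, every $\delta<1$ and every profile of priors.*

*(i) There is $C$ such that, for all $\zeta^*$, all $1\le t<T$ and all histories,*

$$\|f^{t,T}-f^*\|_\infty\le C\big(t^{-1/2}+|S_t/t-\mathbb E_{\zeta^*}s|\big).\tag{5.1}$$

*In particular, $\sup_{T>t}\|f^{t,T}-f^*\|_\infty$ tends to zero almost surely. It is at most $C\sqrt{\log(2k/\epsilon)/t}$ with probability at least $1-\epsilon$.*

*(ii) As $T\to\infty$, the equilibria converge to an equilibrium of the infinite-horizon game, which also satisfies (5.1).*

**Proof.** *Part (i).* We consider states with $S/t\in[-\bar s,\bar s]^k$. Constants may depend on $\gamma$, $\delta$ and the priors, but not on $T$.

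Let $\hat\zeta$ maximize $\zeta\cdot S/t-\psi(\zeta)$ over $\mathcal Z$. By strong convexity, $\hat\zeta$ is Lipschitz in $S/t$. So one more observation moves it by $O(1/t)$.

Along each ray from $\hat\zeta$, the likelihood is $e^{-ctr^2}$ times a nonincreasing function of the distance $r$. The priors are bounded above and below, so the posterior mean of $|\zeta-\hat\zeta|$ is $O(t^{-1/2})$. Consequently $\log(q_i^t/p(\cdot;\hat\zeta))=O(t^{-1/2})$ at every state.

Put

$$\mathcal E^t(S)=\gamma V^t(S)-\frac{1-\delta^{T-t}}{1-\delta}\Phi_{\hat\zeta}(0),\qquad x_t=\sup_S|\mathcal E^t(S)|.$$

By (4.1) and (4.3),

$$f^{t,T}=F_{\hat\zeta}(W),\qquad\mathcal E^t(S)=\Phi_{\hat\zeta}(W)-\Phi_{\hat\zeta}(0),\qquad W=\delta\mathcal E^{t+1}(S+s)+O(t^{-1/2}).\tag{5.2}$$

The map $\Phi$ is globally Lipschitz and smooth near zero. Hence $x_t\le C(x_{t+1}+t^{-1/2})$ and

$$\mathcal E^t(S)=\delta\mathcal T_{\hat\zeta}\mathcal E^{t+1}(S)+O(x_{t+1}^2+t^{-1/2}).$$

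Iterate this $n_0$ times. During these steps the operator changes by $O(1/t)$, so we may freeze it at its initial value. Lemma 5.1 gives

$$x_t\le\tfrac14x_{t+n_0}+C_0\big(x_{t+n_0}^2+t^{-1/2}\big).$$

Since $x_T=0$, we can enlarge $C_0$ so that $x_t\le C_0t^{-1/2}$ for $t\ge T-n_0$. Backward induction then yields $x_t\le4C_0t^{-1/2}$ whenever $\sqrt t\ge8C_0^2$.

Now (5.2) and $f^*=F_{\zeta^*}(0)$ give (5.1) for these $t$. The remaining $t$ are covered by compactness of $\mathcal A$. The probabilistic claims follow from the strong law and Hoeffding's inequality.

*Part (ii).* Let $G^t$ be the difference between the values for lengths $T<T'$. By part (i), both arguments of $\Phi_{\hat\zeta}$ in (4.3) are constants plus $O(t^{-1/2})$. The mean value theorem and (4.1) give

$$G^t(S)=\delta\big(A_{\hat\zeta}+O(t^{-1/2})\big)G^{t+1}(S+s).$$

Thus $\sup|G^t|\le\frac12\sup|G^{t+n_0}|$ for all $t\le T-n_0$ beyond a fixed threshold. Moreover, $G^T$ is bounded independently of $T$ and $T'$. The values are therefore Cauchy in $T$ at each large $t$, and at earlier $t$ by the Lipschitz property. The limits are bounded and satisfy (4.3). ∎

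Since $\|\mathcal T_\zeta\|\le1+C\gamma$, the proof also works without any spectral assumption when $\delta(1+C\gamma)<1$. Failure can occur only among patient players.

## 6 Failure of convergence in the rotational case

In this section $\zeta^*$ is interior to $\mathcal Z$ and $H_{\zeta^*}(\xi)$ is rotational. We show that an exponentially small ripple in a common prior changes play by a fixed amount.

### 6.1 The setup

By affine changes of $s$ and $\zeta$, and by rescaling $\xi$, we may assume

$$\zeta^*=0,\qquad p_0=p(\cdot;0),\qquad\psi(\zeta)=\tfrac12\zeta\cdot\zeta+O(|\zeta|^3),\qquad|\xi|=1.$$

Then $\sigma=\xi\cdot s$, and we drop the subscript $\zeta^*$. Fix $\gamma>0$ so small that Lemmas 4.1 and 4.2 apply and $M$ is rotational. Then $\nu>0$ and $\operatorname{Re}\lambda_j<\nu$ for $j\ge2$.

We use the eigenbasis $\mathbf v_1,\dots,\mathbf v_n$ of Lemma 4.2, multiplied by one scalar so that $\mathbf 1$ has first coordinate one. Conjugates and real parts of vectors refer to the standard basis. Conjugation permutes the eigenvectors up to phases, so it preserves the norm.

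For a common prior, put $U^t=\gamma\delta V^t+\mathbf 1\log Z^t$. By (3.1) and (4.1), recursion (4.3) becomes

$$U^t=\delta U^{t+1}+\delta\Phi(\Delta U^{t+1})+(1-\delta)\mathbf 1\log Z^t,\qquad U^T=\mathbf 1\log Z^T,\qquad f^{t,T}=F(\Delta U^{t+1}).\tag{6.1}$$

Normalizing the prior has no effect on play. We compare a prior $m=e^P$, where $P$ is a real polynomial, with

$$\tilde m(\zeta)=m(\zeta)\big(1+2\beta\cos(\omega T\xi\cdot\zeta)\big),\qquad\beta=e^{-\omega^2T}.\tag{6.2}$$

A tilde marks quantities under $\tilde m$. For real $S$,

$$\tilde Z^t=Z^t\big(1+2\beta\operatorname{Re}e^{\ell^t}\big),\qquad e^{\ell^t(S)}:=Z^t(S+\mathrm i\omega T\xi)/Z^t(S).\tag{6.3}$$

**Order of the constants.** The letter $K\ge1$ denotes constants that depend only on the game, $\zeta^*$, $\xi$ and $\gamma$. Finitely many appear below. We make the following choices in order.

1. Fix $b\ge1$ with $b\ge8ekK\bar s$ for each such $K$.
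2. Take $\omega>0$ sufficiently small.
3. Take any $\delta\in[1-\omega^3,1)$ and any $P$.
4. Take $T$ sufficiently large, and put $L=\lceil4\omega T/\nu\rceil$ and $R=bL$.

We consider only rounds $t\ge T-L$, so that $t\ge T/2$. Constants in $O(\cdot)$ may depend on $b$, but not on $\omega$, $\delta$, $P$ or $T$. Constants in $O_\omega(\cdot)$ may also depend on $\omega$. The symbol $o(1)$ refers to $T\to\infty$ with everything else fixed.

**Majorant norms.** For a power series $y(S)=\sum_\alpha y_\alpha S^\alpha$ with coefficients in a Banach space, let

$$\|y\|_r=\sum_\alpha\|y_\alpha\|r^{|\alpha|},\qquad[y]_r=\frac{d}{dr}\|y\|_r=\sum_l\|\partial_ly\|_r.$$

The norm $\|y\|_r$ lies between $\sup_{\mathbb D_r}\|y\|$ and $2^k\sup_{\mathbb D_{2r}}\|y\|$. It is submultiplicative under bounded multilinear maps, so compositions can be estimated by substitution in Taylor series.

The binomial theorem gives $\|\Delta y\|_r\le\|y\|_{r+\bar s}-\|y\|_r$, and likewise for $[\cdot]_r$. Both $\|y\|_r$ and $[y]_r$ are convex in $r$. Therefore

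$$\|\Delta y\|_r\le\bar s[y]_{r+\bar s},\qquad[y]_r+K[\Delta y]_r\le[y]_{r+b},\qquad[y]_r\le\|y\|_{r+h}/h\quad(h>0).\tag{6.4}$$

### 6.2 The unperturbed equilibrium and its linear response

Put $W^t=\Delta U^{t+1}$ and $A^t=D\Phi(W^t)$. By (4.1), $A^t[1]=I$.

**Lemma 6.1.** *The functions $U^t$ and $\ell^t$ extend holomorphically to $\mathbb D_{6R}$, and*

$$\|W^t\|_{5R}+\|A^t-A\|_{5R}=O(\omega),\qquad\|W^t\|_{T^{2/3}}=o(1),$$

$$[\ell^T-\mathrm i\omega\xi\cdot S]_{5R}+\|\ell^t-\ell^{t+1}\|_{5R}=O(\omega^2).$$

*Moreover, $-\omega^2T\le\operatorname{Re}\ell^T(S)\le0$ for real $S\in\mathbb D_{T^{2/3}}$.*

**Proof.** By Lemma A.1, uniformly for $x=S/t$ in a polydisc independent of $P$,

$$\log Z^t(S)=t\psi^*(x)-\tfrac k2\log t+\log a(x)+o(1),\qquad\psi^*(x)=\tfrac12x\cdot x+O(|x|^3).$$

Hence $\nabla\log Z^t=x+O(|x|^2)+o(1)$ and $\log Z^{t+1}-\log Z^t=O(|x|^2)+o(1)$. All the arguments we need have $x=O(\omega)$. This gives the bounds on $\ell^t$, the last one because $\operatorname{Re}\ell^T/T=-\omega^2/2+O(\omega^3)+o(1)$ there. It also gives

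$$[\mathbf 1\log Z^t]_r\le Kr/T+o(1)\qquad(r\le7R).$$

Differentiate (6.1) in $S$. As long as $\|\Delta U^{t+1}\|_r$ is below a fixed threshold, $\|A^t\|_r\le K$, and (6.4) yields

$$[U^t]_r\le\delta[U^{t+1}]_{r+b}+(1-\delta)[\mathbf 1\log Z^t]_r.$$

By backward induction, for $r\le7R-b(T-t)$,

$$[U^t]_r\le\frac KT\Big(r+b\sum_{j=1}^{T-t}\delta^j\Big)+o(1).$$

The right side is $O(\omega)$, so the threshold is never reached. It is $o(1)$ when $r=T^{2/3}+\bar s$, because $\delta<1$. The bounds on $W^t$ and $A^t$ follow from (6.4). ∎

By (6.1) and (6.3), the first-order part of $\tilde U^t-U^t$ is $2\beta\operatorname{Re}y^t$, where

$$y^t=\delta A^ty^{t+1}(S+s)+(1-\delta)e^{\ell^t}\mathbf 1,\qquad y^T=e^{\ell^T}\mathbf 1.\tag{6.5}$$

Any fixed error in the growth rate of $y^t$ would become an exponential factor over $L$ rounds. We therefore use the exact logarithm of its first coordinate as the phase.

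**Lemma 6.2.** *On $\mathbb D_{3R}$ there are holomorphic functions $u^t$ and $w^t=(1,\chi^t)\in\mathbb C^{n+1}$ such that*

$$(y^t,e^{\ell^t})=e^{u^t}w^t,\qquad u^T=\ell^T.$$

*On $\mathbb D_{2R}$ they satisfy $|\chi^t|\le K$, $\Delta\chi^t=O(\omega^3)$, and*

$$\kappa^t:=u^{t+1}(S+s)-u^t(S)=\omega(\mathrm i\sigma-\lambda_1)+O(\omega^2).\tag{6.6}$$

*There is $t_\omega=O_\omega(1)$ such that $\chi^t=O(\omega)$ for $t\le T-t_\omega$.*

**Proof.** The vector $Y^t=(y^t,e^{\ell^t})$ solves

$$Y^t=Y^{t+1}+\mathsf B^t\Delta Y^{t+1}+\mathsf C^tY^{t+1},\qquad\mathsf B^t=\delta A^t\oplus0.$$

The matrix $\mathsf C^t$ collects the terms containing $1-\delta$ or $e^{\ell^t-\ell^{t+1}}-1$. By Lemma 6.1 and (6.4),

$$\|\mathsf B^t-A\oplus0\|_{5R}=O(\omega),\qquad\|\mathsf C^t\|_{5R}=O(\omega^2),\qquad\omega[\mathsf B^t]_{4R}+[\mathsf C^t]_{4R}=O(\omega^2/R).\tag{6.7}$$

Let unmarked variables refer to round $t+1$, and put

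$$J=w+\mathsf B^t\big(e^{\Delta u}(w+\Delta w)-w\big)+\mathsf C^tw.$$

The factorization is preserved if we set $u^t=u+\log J_1$ and $w^t=J/J_1$.

Write $u^t=\mathrm i\omega\xi\cdot S+\phi^t$ and $X^t=(\phi^t,\chi^t)$. In this proof we use the $\ell^1$ norm on coordinates. The terminal vector $\chi^T$ is constant, with norm $K_0\ge1$. We claim that, for $r\le4R-b(T-t)$,

$$\|\chi^t\|_r\le K_0,\qquad[X^t]_r\le C_1\omega^2\Big(1+\frac{T-t}R\Big).\tag{6.8}$$

For $t=T$ this follows from Lemma 6.1 if $C_1$ is large.

Suppose that (6.8) holds at $t+1$. Then $\|\Delta X\|_r=O(\omega^2)$. Set $\lambda_{n+1}=0$. In the norm $\|\cdot\|_r$,

$$J=\big(I+\omega\operatorname{diag}(\lambda_j)\big)w+O(\omega^2),$$

and the partial derivative of the remainder in $\chi$ is also $O(\omega^2)$. Thus $\log J_1$ is defined, and

$$\chi^t=\operatorname{diag}_{j\ge2}\big(1+\omega(\lambda_j-\lambda_1)\big)\chi+O(\omega^2).$$

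Since $\operatorname{Re}(\lambda_j-\lambda_1)<0$, we obtain

$$\|\chi^t\|_r\le(1-c\omega)\|\chi\|_r+O(\omega^2).\tag{6.9}$$

This proves the first half of (6.8).

For the second half, regard $X^t$ as a function of $(X,\Delta X,\mathsf B^t,\mathsf C^t)$. Its partial derivatives have the following bounds.

- The derivative in $\phi$ is $(1,0)$.
- The derivative of $\phi^t$ in $\chi$ is $O(\omega^2)$, and that of $\chi^t$ in $\chi$ has norm at most $1-c\omega$. These two bounds sum to at most one.
- For small $\omega$, the derivatives in $\Delta X$, $\mathsf B^t$ and $\mathsf C^t$ have norms at most $K$, $K\omega$ and $K$.

The chain rule and (6.4) give

$$[X^t]_r\le[X]_{r+b}+K\big(\omega[\mathsf B^t]_r+[\mathsf C^t]_r\big).$$

By (6.7), the last term is at most $C_1\omega^2/R$ if $C_1$ is large. The required size of $C_1$ is determined by (6.7) alone, so $C_1$ can be fixed before $\omega$. This proves (6.8).

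Now $\kappa^t=\mathrm i\omega\sigma+\Delta\phi-\log J_1$ gives (6.6). Iterating (6.9) gives $t_\omega$. Finally, $\|\chi^t\|_{3R}\le K_0$ and (6.4) give $\|\Delta\chi^t\|_{2R}=O(1/R)$, which is at most $\omega^3$ for large $T$. ∎

### 6.3 The nonlinear response

Let $\hat w^t$ consist of the first $n$ coordinates of $w^t$, and let $g^t=e^{\ell^t-u^t}$ be the last one. The next lemma shows that the linear response stays accurate up to an amplitude independent of $T$. The reason is that sampling noise makes every higher harmonic grow more slowly than the corresponding power of the first.

**Lemma 6.3.** *There is $\varrho_0>0$, independent of $\delta$, $P$ and $T$, with the following property. If $T-L\le t<T$, the point $S\in\mathbb D_R$ is real, and $z=\beta e^{u^t(S)}$ satisfies $|z|\le\varrho_0$, then*

$$(\tilde U^{t+1}-U^{t+1})(S+s)=2\operatorname{Re}\big(ze^{\kappa^t}\hat w^{t+1}(S+s)\big)+O_\omega(|z|^2).$$

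**Proof.** *Step 1: a formal solution.* Write $h^\sharp(S)=\overline{h(\bar S)}$ and $Q^t(h)=\Phi(W^t+h)-\Phi(W^t)-A^th$. Define formal series

$$D^t(S;z,z')=\sum_{j+l\ge1}D^t_{jl}(S)z^jz'^l$$

by $D^T=\mathbf 1\log(1+z+z')$ and

$$D^t=\delta A^th+\delta Q^t(h)+(1-\delta)\mathbf 1\log(1+g^tz+g^{t\sharp}z'),\qquad h=D^{t+1}\big(S+s;e^{\kappa^t}z,e^{\kappa^{t\sharp}}z'\big).\tag{6.10}$$

By (6.5), $D^t_{10}=\hat w^t$ and $D^t_{01}=\hat w^{t\sharp}$. For $d=j+l\ge2$,

$$D^t_{jl}=P^t_{jl}D^{t+1}_{jl}+\delta A^t\big(e^{j\kappa^t+l\kappa^{t\sharp}}\Delta D^{t+1}_{jl}\big)+G^t_{jl},\qquad P^t_{jl}=\delta A^t[e^{j\kappa^t+l\kappa^{t\sharp}}].\tag{6.11}$$

The forcing $G^t_{jl}$ comes from the last two terms of (6.10), so it involves only coefficients of degree below $d$. By (6.6), $|e^{\kappa^t}|\le1$. Hence the coefficients of $D^{t+1}_{jl}$ and $\Delta D^{t+1}_{jl}$ have norm at most $K$ on $\mathbb D_{2R}$.

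*Step 2: damping.* We claim that, pointwise on $\mathbb D_{2R}$ and in the norm of Lemma 4.2,

$$\|P^t_{jl}\|\le1-c\omega^2\qquad(d\ge2,\ t<T-t_\omega).\tag{6.12}$$

Put $x=(j-l)\omega$. By (6.6),

$$j\kappa^t+l\kappa^{t\sharp}=\mathrm ix\sigma-\omega(j\lambda_1+l\bar\lambda_1)+O(d\omega^2).$$

Since $A^t-A$ vanishes on constants, $(A^t-A)[e^{\mathrm ix\sigma}]=O(\omega|x|)=O(d\omega^2)$. Lemma 4.2 therefore gives

$$\begin{aligned}\log\|P^t_{jl}\|&\le-\nu\omega d+(\nu|x|-cx^2)_++C_2d\omega^2\\&=-2\nu\omega\min(j,l)-|x|\min(\nu,c|x|)+C_2d\omega^2.\end{aligned}$$

Fix $d_0\ge4(C_2+1)/c$. For small $\omega$, the right side is at most $-\omega^2$ in each of three cases:

- $\min(j,l)\ge d/4$;
- $\min(j,l)<d/4$ and $d\ge d_0$, in which case $|x|\ge\omega d/2$;
- $\min(j,l)\ge1$ and $d<d_0$.

By conjugation, it remains to treat $l=0$ and $2\le j<d_0$. We have

$$P^t_{10}=\operatorname{diag}_i\big(1+\omega(\lambda_i-\lambda_1)\big)+O(\omega^2).$$

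Dividing (6.5) by $e^{u^t}$ gives $\hat w^t=P^t_{10}\hat w^{t+1}+O(\omega^3)$. Both vectors have first coordinate one, and the other coordinates of $\hat w^{t+1}$ are $O(\omega)$. Hence $(P^t_{10})_{11}=1+O(\omega^3)$.

The binomial expansion of $(1+(e^{\kappa^t}-1))^j$ gives

$$P^t_{j0}=I+j(P^t_{10}-I)+\binom j2\omega^2A[(\mathrm i\sigma-\lambda_1)^2]+O(\omega^3).$$

By Lemma 4.2, the $(1,1)$ entry has modulus at most $1-c\omega^2$. The complementary diagonal block has norm at most $1-c\omega$, and the off-diagonal blocks are $O(\omega^2)$. So $\|P^t_{j0}\|$ is at most the largest eigenvalue of

$$\begin{pmatrix}1-c\omega^2&C\omega^2\\C\omega^2&1-c\omega\end{pmatrix},$$

which is $1-c\omega^2+O(\omega^3)$. This proves (6.12).

*Step 3: convergence.* Take all suprema over the region $T-L\le t\le T$, $S\in\mathbb D_{2R-b(T-t)}$. Apply Lemma A.2 to (6.11), using the bound $K$ in the last $t_\omega$ rounds and (6.12) in the others. It gives

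$$\sup|D_{jl}|\le C_\omega\big(|D^T_{jl}|+\sup|G_{jl}|\big),$$

where $C_\omega=O_\omega(1)$ does not depend on $(j,l)$.

Let $N_d=\sum_{j+l=d}\sup|D_{jl}|$. Then $N_1\le K$. Cauchy's estimates for $Q^t$ give, for $d\ge2$,

$$N_d\le C_\omega\Big(C^d+\sum_{q\ge2}C^q\sum_{d_1+\dots+d_q=d}N_{d_1}\cdots N_{d_q}\Big),$$

where the $d_i$ are positive. For large $C$, the series $\sum_dN_d\varrho^d$ is thus dominated coefficientwise by the solution of

$$\mathcal N=C_\omega\Big(\frac{C\varrho}{1-C\varrho}+\frac{(C\mathcal N)^2}{1-C\mathcal N}\Big),\qquad\mathcal N(0)=0.$$

This solution is analytic near zero by the implicit function theorem. Hence (6.10) holds as an identity of convergent series for $|z|,|z'|\le\varrho_0$, with $\varrho_0$ independent of $\delta$, $P$ and $T$.

*Step 4: identification.* Take a real $S$ in the region with $z=\beta e^{u^t(S)}$ of modulus at most $\varrho_0$. At the successor states, the corresponding numbers are $ze^{\kappa^t}$, which are no larger in modulus. Also $g^tz=\beta e^{\ell^t}$. Comparing (6.10) with (6.1) and (6.3), backward induction gives

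$$\tilde U^t(S)-U^t(S)=D^t(S;z,\bar z).$$

Apply this at the successor states and separate the terms of degree one. ∎

### 6.4 Generic non-convergence

**Proposition 6.1.** *There are $\omega>0$ and $\epsilon_0>0$ such that the following holds for every $\delta\in[1-\omega^3,1)$, every polynomial $P$ and all sufficiently large $T$. On every history with $\max_{t\le T}|S_t|\le T^{2/3}$, the equilibrium under the prior (6.2) satisfies*

$$\max_{T/2\le t<T}\|\tilde f^{t,T}-f^*\|_\infty>\epsilon_0.$$

**Proof.** Put $z_t=\beta e^{u^t(S_t)}$. Lemma 6.1 and (6.6) give

$$e^{-2\omega^2T}\le|z_T|\le e^{-\omega^2T},\qquad e^{\nu\omega/2}\le|z_t/z_{t+1}|\le2.$$

By the choice of $L$, we have $|z_{T-L}|\ge1$. Fix $\varrho\in(0,\min(\varrho_0,1))$. For large $T$ there is a round $t$ with $T-L\le t<T-t_\omega$ and $\varrho/2\le|z_t|\le\varrho$.

At this round, Lemma 6.2 gives $\hat w^{t+1}=\mathbf v_1+O(\omega)$ and $\Delta\hat w^{t+1}=O(\omega^3)$. Up to a vector independent of $\theta$, therefore,

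$$e^{\kappa^t}\hat w^{t+1}(S_t+s)=\mathrm i\omega\sigma\mathbf v_1+O(\omega^2).$$

The map $F$ ignores such vectors, and $W^t(S_t)=o(1)$. By Lemma 6.3,

$$\tilde f^{t,T}-f^*=2\omega\,DF(0)\big(\sigma\operatorname{Re}(\mathrm iz_t\mathbf v_1)\big)+O(\omega^2\varrho)+O_\omega(\varrho^2)+o(1).$$

The vectors $\mathbf v_1$ and $\bar{\mathbf v}_1$ belong to nonreal eigenvalues of $M$. By Lemma 4.1(iv), the map $v\mapsto DF(0)(\sigma v)$ is injective on their span. So the first term has norm at least $c\omega\varrho$, with $c$ independent of $\omega$.

Choose $\omega$ small, then $\varrho$ small, then $T$ large, so that each error is below $c\omega\varrho/6$. The claim follows with $\epsilon_0=c\omega\varrho/2$. ∎

Let $\mathcal P$ be the set of positive probability densities that are $C^\infty$ up to the boundary of $\mathcal Z$, with the $C^\infty$ topology. It is a Baire space.

**Theorem 6.1.** *Suppose that $\zeta^*$ is interior to $\mathcal Z$ and that $H_{\zeta^*}(\xi)$ is rotational for some $\xi$. For every sufficiently small $\gamma>0$ there are $\delta_0<1$ and $\epsilon_0>0$ with the following property. For every $\delta\in[\delta_0,1)$ and every common prior in a dense $G_\delta$ subset of $\mathcal P$,*

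$$\limsup_{T\to\infty}\ \max_{T/2\le t<T}\|f^{t,T}-f^*\|_\infty\ge\epsilon_0\qquad\text{almost surely under }\zeta^*.$$

**Proof.** Put $\delta_0=1-\omega^3$. Let $\mathcal O_j$ be the set of priors for which some $T\ge j$ satisfies

$$\operatorname{Prob}\Big(\max_{T/2\le t<T}\|f^{t,T}-f^*\|_\infty>\epsilon_0\Big)>1-2^{-j}.$$

This set is open by Proposition 4.1.

It is also dense. Densities of the form $e^P$ are dense in $\mathcal P$. For each of them, the normalized priors (6.2) converge to $e^P$ in $C^\infty$, because $\beta T^r\to0$ for every $r$. By Kolmogorov's inequality, the histories in Proposition 6.1 have probability tending to one. So these priors lie in $\mathcal O_j$ for large $T$.

Thus $\bigcap_j\mathcal O_j$ is a dense $G_\delta$. For each prior in it, the Borel–Cantelli lemma gives the conclusion. ∎

The players in Theorem 6.1 share a correctly specified prior, and their posterior concentrates at the usual rate. Moreover, the posteriors under $m$ and $\tilde m$ agree within a factor $1+O(e^{-\omega^2T})$ at every history. Yet at the round found in Proposition 6.1, play under $m$ is within $o(1)$ of $f^*$, while play under $\tilde m$ is at distance more than $\epsilon_0$.

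**Corollary 6.1.** *Let $n=2$, and suppose that*

$$\mathfrak D=\min_{\zeta\in\mathcal Z,\ |\xi|=1}\big\{(H_{11}-H_{22})^2+4H_{12}H_{21}\big\}$$

*is nonzero, where $H=H_\zeta(\xi)$. For all sufficiently small $\gamma>0$, the following are equivalent.*

*(i) $\mathfrak D>0$.*

*(ii) For every $\delta<1$, all priors and every $\zeta^*$, $\sup_{T>t}\|f^{t,T}-f^*\|_\infty\to0$ almost surely.*

**Proof.** The expression in braces is the discriminant of $H$. If $\mathfrak D>0$, apply Theorem 5.1. If $\mathfrak D<0$, the discriminant is negative at some interior parameter by continuity, and Theorem 6.1 applies. ∎

The quantities $H_{11}-H_{22}$, $H_{12}$ and $H_{21}$ are linear forms in $\xi\in\mathbb R^k$. Whenever they are linearly independent, $\mathfrak D<0$. With three or more unknown parameters, a two-player game therefore escapes the failure only if these forms satisfy a linear relation at every $\zeta$.

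## 7 Application in price competition

Consider the duopoly of Tao and Xu (2026, Section 7). Firm $i$ has marginal cost $\theta_i$ and sets a price $a_i$. With $j\ne i$, its loss is

$$c_i(a,\theta)=-(a_i-\theta_i)(\alpha_i-b_ia_i+d_ia_j),\qquad\varkappa_i:=\frac{d_i}{2b_i}\in(0,1).$$

Assume that risk-neutral equilibrium prices are interior and exceed marginal costs. This holds, for example, when $\alpha_i=3.8$, $b_i=1.5$, $d_i=1$, $\Theta_i=[0.5,1.5]$ and $\mathcal A_i=[2,3.1]$. Assumption 2.1 then holds for truncated Gaussian families in their natural parameters.

**Proposition 7.1.** *Let costs be Gaussian, truncated to $\Theta$.*

*(i) Suppose that the variances are equal and known, the correlation is known and nonnegative, and only a common mean is unknown. Then $H_\zeta(\xi)$ is hyperbolic for all $\zeta$ and $\xi\ne0$, so Theorem 5.1 applies.*

*(ii) Suppose that costs are independent, and both means and both variances are unknown. Then at every $\zeta$ some $H_\zeta(\xi)$ is rotational, so Theorem 6.1 applies at every interior $\zeta^*$.*

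**Proof.** Under beliefs $(\zeta_1,\zeta_2)$ near the diagonal, the first-order conditions give

$$f_i=\frac{\alpha_i}{2b_i}+\frac{\theta_i}2+\varkappa_i\mathbb E_{\zeta_i}[f_j\mid\theta_i],\qquad v_i=-b_i\mathbb E_{\zeta_i}(f_i-\theta_i)^2.\tag{7.1}$$

*Part (i).* Take $s=\theta_1+\theta_2$ and $\xi=1$. The conditional law of $\theta_j$ is stochastically nondecreasing in $\theta_i$. The contraction in (7.1) thus preserves monotonicity, and both $f_i$ are strictly increasing.

Let a dot denote differentiation in $\zeta_j$. Then

$$\dot f_j=\varkappa_j\mathbb E_\zeta[\dot f_i\mid\theta_j]+\varkappa_j\operatorname{Cov}_\zeta(f_i,\theta_i\mid\theta_j),\qquad\dot f_i=\varkappa_i\mathbb E_\zeta[\dot f_j\mid\theta_i].$$

The covariance is positive, so the Neumann series gives $\dot f_i>0$. Hence $H_{ij}=-2b_i\mathbb E_\zeta[(f_i-\theta_i)\dot f_i]<0$. It follows that $H_{12}H_{21}>0$, and the discriminant is positive.

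*Part (ii).* Take $s=(\theta_1,\theta_2,\theta_1^2,\theta_2^2)$. By independence, $f_i=\pi_i+\theta_i/2$, where

$$\pi_i=\frac{\alpha_i}{2b_i}+\varkappa_i\big(\pi_j+\tfrac12\mathbb E_{\zeta_i}\theta_j\big).$$

Let $\mu_i=\pi_i-\frac12\mathbb E_{\zeta_i}\theta_i>0$ be the expected markup. It depends on beliefs only through the means, and

$$v_i=-b_i\big(\mu_i^2+\tfrac14\operatorname{Var}_{\zeta_i}\theta_i\big).$$

Differentiating in $\zeta_j$ gives

$$H_{ij}=-\frac{b_i\mu_i\varkappa_1\varkappa_2}{1-\varkappa_1\varkappa_2}\ \xi\cdot\nabla_\zeta\mathbb E_\zeta\theta_i.$$

Since $\nabla^2\psi$ is positive definite, the means and variances of the truncated laws are local coordinates on $\mathcal Z$. Choose $\xi$ to raise the mean of $\theta_1$ and lower that of $\theta_2$. Then $H_{12}H_{21}<0$.

The derivative of $\operatorname{Var}\theta_1$ along $\xi$ is still free. It affects only $H_{11}$, with coefficient $-b_1/4$. Choose it so that $H_{11}=H_{22}$. The discriminant is then negative. ∎

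Part (i) is the information structure of the numerical tests in Tao and Xu (2026). Part (ii) shows that the same market behaves differently once the firms have more to learn. Since the rotational condition is open, part (ii) persists when the correlation is also unknown and its true value is small.

## 8 Concluding remarks

For forward-looking risk-averse players, consistent learning and a unique equilibrium do not by themselves justify the oracle BNE. What decides the matter is the spectrum of the belief-sensitivity matrix. With distinct real eigenvalues, the myopic finite-sample rate holds at every discount factor and every length of the game. In the rotational case, no sample size gives patient players with a generic prior a guarantee that covers all later rounds and all lengths.

The results have limits. They concern small entropic risk aversion in the predictive model, and they leave out matrices that are neither hyperbolic nor rotational. Theorem 6.1 finds deviations at some late rounds along a sequence of lengths. It does not describe play once the deviation has become nonlinear, and it does not exclude a convergent equilibrium of the infinite-horizon game. These questions remain open, as does the extension to nested or nonsmooth risk measures such as CVaR.

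## Appendix A Auxiliary results

The first lemma is the classical saddle-point formula. We include the proof because the radius must not depend on the prior.

**Lemma A.1.** *In the normalization of Section 6.1, let $\hat\zeta(x)$ be the local holomorphic inverse of $\nabla\psi$, and put $\psi^*(x)=x\cdot\hat\zeta(x)-\psi(\hat\zeta(x))$. There is $r_0>0$ such that, for every $m=e^P$ and uniformly for $x\in\mathbb D_{r_0}$,*

$$t^{k/2}e^{-t\psi^*(x)}Z^t(tx)\longrightarrow a(x):=(2\pi)^{k/2}m(\hat\zeta(x))\big(\det\nabla^2\psi(\hat\zeta(x))\big)^{-1/2}\ne0.$$

**Proof.** Choose a small complex ball about zero on which $\psi$ is holomorphic and $\|\nabla^2\psi-I\|\le1/2$, and whose real part lies in the interior of $\mathcal Z$. Let $\vartheta$ be a smooth cutoff that equals one near zero and has compact support in that real part. For small $x$, Stokes' theorem lets us move the contour by $\zeta\mapsto\zeta+\vartheta(\zeta)\hat\zeta(x)$.

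Consider the exponent divided by $t$, minus $\psi^*(x)$, on the new contour. Where $\vartheta=1$, its real part is at most $-|\zeta|^2/4$ by Taylor's formula. Elsewhere, it equals $-\psi(\zeta)\le-2c$ at $x=0$, so its real part is at most $-c$ for small $x$. These requirements on $x$ do not involve $m$.

Rescale $\zeta$ by $t^{-1/2}$ and apply dominated convergence. ∎

The second lemma is a discrete form of the estimate of Ovsyannikov (1965).

**Lemma A.2.** *Let $r_t=2R-b(T-t)$ with $b\ge8ekK\bar s$. Suppose that*

$$D^t=P^tD^{t+1}+\Lambda^t\Delta D^{t+1}+G^t\qquad(T-L\le t<T).$$

*Here the linear maps $P^t$ and $\Lambda^t$ are holomorphic on $\mathbb D_{2R}$, with norms at most $p_t$ and $K$, where $p_t\ge1/2$. Suppose also that $G^T:=D^T$ and each $G^t$ are holomorphic and bounded by $g$ on their polydiscs $\mathbb D_{r_t}$. Then*

$$\sup_{\mathbb D_{r_t}}|D^t|\le2g\sum_{j=0}^{T-t}p_t\cdots p_{t+j-1}.$$

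**Proof.** The source $G^{t+j}$ reaches round $t$ through $j$ operators of the form $P+\Lambda\Delta$. Expand their product, and consider a term with $l\ge1$ factors $\Lambda\Delta$.

The available loss of radius is $bj$. Allot $h=bj/l\ge2\bar s$ to each such factor. Cauchy's estimate gives

$$\sup_{\mathbb D_r}|\Delta y|\le\frac{2k\bar s}{h}\sup_{\mathbb D_{r+h}}|y|.$$

There are $\binom jl\le(ej/l)^l$ such terms. Together they contribute at most

$$g\,p_t\cdots p_{t+j-1}\Big(\frac{ej}l\Big)^l\Big(\frac{4kK\bar sl}{bj}\Big)^l\le2^{-l}g\,p_t\cdots p_{t+j-1}.$$

The last bound also holds for $l=0$. Sum over $l$ and $j$. ∎
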